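# Approximate Generalized Circulation in an Almost Linear Number of Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, every edge multiplies the flow that passes through it by a positive number. The generalized circulation problem asks for a flow that respects the capacities and meets the largest possible multiple of given nonnegative demands. Cohen and Megiddo showed that a $(1-\epsilon)$-optimal flow can be found with a number of arithmetic operations that does not depend on the numerical data. As far as we know, all published bounds of this kind are at least $m^2n$, for $n$ nodes and $m$ edges, even when $\epsilon$ is constant.

We give a Las Vegas algorithm that finds an exactly feasible $(1-\epsilon)$-optimal flow with an expected number of $m^{1+o(1)}\log\epsilon^{-1}$ arithmetic operations and comparisons. The data are real numbers of arbitrary magnitude, and flow-generating cycles are allowed. The bound is strongly polynomial in the unit-cost arithmetic model. We do not bound the bit length of intermediate numbers.

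## 1. Introduction

Let $G=(V,E)$ be a digraph with $n$ nodes and $m\ge n$ edges, possibly with loops and parallel edges. An edge $e$ has a multiplier $a_e>0$ and a capacity $c_e\in(0,\infty]$. The excess of a flow $x\ge0$ at a node $v$ is
$$\nabla_vx=\sum_{e\in \mathrm{in}(v)}a_ex_e-\sum_{e\in \mathrm{out}(v)}x_e .$$
Given demands $b\ge0$, the *generalized circulation problem* (GC) is to maximize $t$ subject to $\nabla x=tb$ and $0\le x\le c$. Its optimal value is denoted by $t^*$, and a solution with $t\ge(1-\epsilon)t^*$ is *$(1-\epsilon)$-optimal*. The *gain* of a path or cycle is the product of its multipliers. A cycle is *generating* if its gain exceeds 1.

Cohen and Megiddo [6] compute a $(1-\epsilon)$-optimal flow from $O(m\log\epsilon^{-1})$ uncapacitated transshipment problems. This takes $\tilde O(m^2n^2\log\epsilon^{-1})$ operations, or $\tilde O((mn^3+m^2n)\log\epsilon^{-1})$ with randomization. For one demand node, Radzik [15] obtained $\tilde O(m^2n\log\epsilon^{-1})$. Végh [20] and Olver and Végh [13] solved that case exactly in strongly polynomial time. The interior point method of Jiang, Kapralov, Li and Sidford [11] is much faster, but its error is additive and its running time depends on the magnitudes of the data. We prove the following.

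**Theorem 1.1** *There is a Las Vegas algorithm that, given an instance of GC with real data and $0<\epsilon\le1/2$, finds a $(1-\epsilon)$-optimal flow or determines that $t^*=\infty$. The expected number of additions, subtractions, multiplications, divisions and comparisons is $m^{1+o(1)}\log\epsilon^{-1}$.*

Deciding whether $t^*>0$ already includes the detection of a negative cycle for the real lengths $-\ln a_e$. Hair, Li, Li and Zhang [10] recently solved that problem in almost linear time. We use their algorithm, and the minimum cost flow algorithm of Chen et al. [5], as black boxes.

As in [6], the starting point is the transshipment problem with costs $1/c_e$. We show that its dual solution can be approximated within a polynomial factor in almost linear time. We then show that one such approximation yields a constant fraction of $t^*$, whereas an iteration of [6] yields a fraction $1/m$.

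Several ideas are borrowed.

- The repeated halving of a set of special edges is adapted from the hierarchy of Bernstein, Probst and Wulff-Nilsen [2].
- Ball growing was brought to negative cycle problems by Bernstein, Nanongkai and Wulff-Nilsen [1].
- Searches that cross few special edges come from [7, 8].
- The contraction of edges of much larger scale follows Orlin [14].

In Section 2 we collect subroutines. In Section 3 we study a piecewise linear version of the dual constraints, which is the main step. In Section 4 we approximate the dual of the transshipment problem, and in Section 5 we prove Theorem 1.1. Section 6 contains some remarks.

## 2. Subroutines

We write $O^*(k)$ for an expected number of $k\,m^{o(1)}$ operations, where $m$ always refers to the input network. An edge $e$ goes from $u$ to $v$ unless stated otherwise. The *volume* of a node set is the sum of its degrees.

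Our lengths are logarithms, but no logarithm is ever evaluated. A number $(\ln r)/q$ is stored as the pair $(r,q)$. All denominators $q$ will divide a fixed integer with $\log^{O(1)}m$ bits. Hence such numbers can be added, subtracted and compared with $\log^{O(1)}m$ operations, which is all that shortest path algorithms require.

### 2.1. Negative cycles

A *potential* for lengths $\ell$ is a vector $\pi$ with $\pi_v\le\pi_u+\ell_e$ on all edges. We use two results on graphs with $k$ edges. Both hold with high probability.

i. With real lengths and no negative cycle, single-source distances can be computed in $k^{1+o(1)}$ time [10, Theorem 1.1].

ii. With integer data of magnitude $m^{O(1)}$, a minimum cost flow can be computed in $k^{1+o(1)}\log^{O(1)}m$ time [5].

It follows that a potential or a negative cycle can be found in $O^*(k)$ time. Run (i) $O(\log m)$ times with a time limit, and check the outputs. If all runs fail, use binary search to find a prefix of the edge list that succeeds while the next prefix fails. One run of Dijkstra's algorithm then either finds a negative cycle through the added edge, or shows that the failure was accidental, in which case we start again. Applied to the residual graph, this procedure also certifies the output of (ii) and gives optimal node prices.

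**Lemma 2.1** *Consider a graph with $k$ edges and lengths $\ell_e(j)\in R\cup\{\infty\}$ that are nonincreasing in $j=1,\dots,O(k)$. Let $j(v)$ be the least $j$ for which $v$ is reachable from a negative cycle along edges of finite length, and let $j(v)=\infty$ if there is none. All $j(v)$ can be found in $O^*(k)$ time.*

*Proof:* Suppose $X$ is the set of nodes whose index lies in a known interval, and let $j$ be its midpoint. A node of $X$ has index at most $j$ if and only if, under $\ell(j)$, it is reachable inside $X$ from a negative cycle in $X$ or from an edge whose tail has index below the interval. We decide this by testing each strong component of $X$, and recur on both halves. Every edge is examined once per level. ∎

### 2.2. Balls

Suppose some edges are marked *special*. Let $\kappa=1/(C\log^2m)$ for a large constant $C$, and let $h=\Theta(\kappa^{-1}\log m)$ be large enough.

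**Lemma 2.2** *Let $T$ be a digraph with $k$ edges, $s$ of them special.*

i. *Around any node $v$ we can find a set $B$, called an in-ball, in time linear in its volume, with the following properties. Every node of $B$ reaches $v$ by a path with at most $h/2$ special edges. All edges entering $B$ are special, and their number is at most $\kappa$ times the number of special edges inside $B$. Out-balls are defined symmetrically.*

ii. *In $O^*(k)$ time we can delete $O(\kappa s\log m)$ special edges so that any two nodes in one strong component of the rest are joined in $T$ by a path with at most $h$ special edges.*

*Proof:* (i) Let $B_i$ be the set of nodes that reach $v$ with at most $i$ special edges, and let $s_i$ count the special edges with head in $B_i$. For some $i<h/2$ we have $s_{i+1}\le(1+\kappa)s_i$. Take $B_{i+1}$ for the first such $i$.

(ii) Grow an in-ball and an out-ball around a remaining node at equal speed. If one of them has at most half the volume of $T$, delete its boundary edges, recur on it, remove it, and continue. Otherwise delete both boundaries. The intersection of the balls has the required property. Recur on the complement of the out-ball, and on the out-ball minus the in-ball; each has at most half the volume. There are $O(\log m)$ levels, and each deletes at most $2\kappa s$ edges. ∎

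### 2.3. Networks with polynomially bounded data

For a network with finite capacities and a vector $d\in R^V$, let
$$\Phi(p)=\sum_ec_e(a_ep_v-p_u)^+-d^Tp=\max_{0\le x\le c}\,p^T(\nabla x-d).$$
This function is positively homogeneous. It is also submodular, that is, $\Phi(p\vee q)+\Phi(p\wedge q)\le\Phi(p)+\Phi(q)$, because each edge term is a convex function of a weighted difference.

**Proposition 2.3** *Suppose the network has $k$ edges, and $c_e$, $c_ea_e$, $|d_v|$, $Y$ and $1/\eta$ are at most $m^{O(1)}$. In $O^*(k)$ time we can find a vector $p$ that minimizes $\Phi$ over $[1,Y]^V$ within $\eta$, and a flow $0\le x\le c$ with $\nabla_vx\ge d_v-8\eta$ wherever $p_v\le Y/2$.*

*Proof:* Fix $p$ and let $s_e=a_ep_v-p_u$. Put $(\bar x_e,\sigma_e)=(c_e,-1)$ if $s_e>0$, and $(0,1)$ otherwise. Let $r_v=p_v(\nabla_v\bar x-d_v)$ and
$$M_\alpha(\pi)=r^T\pi+\sum_ec_e\big(\sigma_ep_u(\pi_v-\pi_u)-\alpha|s_e|\big)^+ .$$
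Replacing $p_v$ by $p'_v=p_v(1+\pi_v)$ changes $s_e$ to $s_e(1+\pi_v)+p_u(\pi_v-\pi_u)$. Hence, for $\|\pi\|_\infty\le1/2$,
$$3M_{1/2}(\pi/3)=M_{3/2}(\pi)\le\Phi(p')-\Phi(p)\le M_{1/2}(\pi).\tag{1}$$

Let $\prod_vI_v\subseteq[-\frac12,\frac12]^V$ be a box containing 0. By duality, the minimum of $M_{1/2}$ over this box equals
$$\max_{0\le f_e\le c_ep_u}\ -\sum_e\frac{|s_e|}{2p_u}f_e+\sum_v\min_{\pi_v\in I_v}\pi_v\rho_v,\qquad \rho_v=r_v+\sum_{\mathrm{in}(v)}\sigma_ef_e-\sum_{\mathrm{out}(v)}\sigma_ef_e .\tag{2}$$
This is an ordinary minimum cost flow problem, with a root that absorbs the imbalances $\rho_v$. Edges of cost above 1 can be omitted, and the remaining data are polynomially bounded. After rounding to a fine grid (capacities downward, intervals inward), we obtain $f$ and $\pi$ with any desired inverse polynomial error.

Consider a box $[q,\varrho q]$ with $\varrho\le3/2$. Any point of it is reached from any other with $\|\pi\|_\infty\le1/2$. By (1), one flow computation removes a third of the optimality gap, up to the rounding error. So $O(\log m)$ computations minimize $\Phi$ over this box with inverse polynomial error.

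Now suppose $q$ is optimal within $\eta'$ over $[1,Y']^V$, and $z$ is optimal over $[1,\varrho Y']^V$. Let $z'=z\wedge\varrho q$. Both $(z\vee\varrho q)/\varrho$ and $z'\wedge q$ lie in $[1,Y']^V$. Submodularity and homogeneity give
$$\Phi(z'\vee q)\le\Phi(z')+\eta'\le\Phi(z)+(1+\varrho)\eta'.$$
Since $z'\vee q\in[q,\varrho q]$, we can pass from $Y'$ to $\varrho Y'$ while tripling the error. We start at $Y'=1$ with $\eta'=\eta/m^{O(1)}$, and reach $p$ after $O(\log Y)$ such steps.

Finally, solve (2) at $p$ within $\eta$, with the largest box for which $p'\in[1,Y]^V$. By (1) the value obtained is at least $-2\eta$, and all its terms are nonpositive. Hence $\sum|s_e|f_e/p_u\le4\eta$, and $\rho_v\ge-4\eta$ if $p_v\le Y/2$. At these nodes the flow $x_e=\bar x_e+\sigma_ef_e/p_u$ satisfies
$$p_v(\nabla_vx-d_v)=\rho_v+\sum_{\mathrm{in}(v)}\sigma_es_ef_e/p_u\ge-8\eta .\qquad∎$$

## 3. Energy systems

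On a logarithmic scale, a dual constraint $a_ey_v\le y_u+1/c_e$ is close to a constraint of the following kind. Such constraints also arise in one-player energy games [3].

**Definition 3.1** An *energy system* is a digraph whose edges have real *lengths* $\ell_e$ and *floors* $f_e$. Let $g_e(s)=\max\{s+\ell_e,f_e\}$, and let $g_W$ be the composition of these maps along a walk $W$.

i. The *violation* of $e$ at $z\in R^V$ is $z_v-g_e(z_u)$. The edge is *tight* if its violation is 0. It is *active* if $z_u+\ell_e\le f_e$.

ii. A vector is *$\delta$-feasible* if all violations are at most $\delta$, and *feasible* if it is 0-feasible. Such vectors are closed under maxima. We write $[y]_\delta$ for the greatest $\delta$-feasible vector below $y$, and $[y]$ for $[y]_0$.

iii. A vector $\zeta$ is *strictly feasible* if every edge has $\zeta_v\le f_e$ or $\zeta_v<\zeta_u+\ell_e$. An edge is *safe* if $\zeta_v\le f_e$ for every strictly feasible $\zeta$.

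**Theorem 3.2** *In an energy system with at most $m$ edges, a set of safe edges that meets all negative cycles can be found in $O^*(m)$ time.*

Below, $\zeta$ is an arbitrary strictly feasible vector. If $z\ge\zeta$ for all $\zeta$, then every edge active at $z$ is safe. At a feasible vector, every negative cycle has an active edge. The maps $g_W$ are nondecreasing and 1-Lipschitz. Also, $\delta$-feasibility is feasibility for lengths and floors increased by $\delta$.

**Lemma 3.3**

i. *Let $z=[y]$. Every node is reachable along tight edges from a node with $z_v=y_v$ or from a tight negative cycle. Moreover, $[y]$ does not change if we delete edges whose heads have $z_v=y_v$.*

ii. *If $W$ is a nonempty closed walk at $v$ and $g_W(s)\le s$, then $\zeta_v\le s$.*

iii. *Let $z$ be $\delta$-feasible, and let $T(z,\delta)$ consist of the inactive edges with $z_u+\ell_e\le z_v+n\delta$. A negative cycle without active edges lies in $T(z,\delta)$. If an edge $e$ and a path $W$ from its head to a node $w$ lie in $T(z,\delta)$, then $g_W(f_e)\le z_w+n^2\delta$.*

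*Proof:* (i) Otherwise, take a strong component of tight edges among the unreached nodes that no tight edge enters. A tight cycle has nonpositive length, so the tight cycles of this component have length zero. All its tight edges therefore satisfy $z_v=z_u+\ell_e$, and $z$ can be increased slightly on it. This is a contradiction.

For the second claim, let $z'\le y$ be feasible for the remaining edges. The inequality $z'\le z$ holds wherever $z_v=y_v$, and it propagates along tight edges. On a remaining tight negative cycle, it holds at the head of an edge that is active at $z'$. So it holds everywhere.

(ii) We have $g_W(s)=\max\{s+\ell(W),f_W\}$ for a constant $f_W$, so $\ell(W)\le0$ and $f_W\le s$. By induction along $W$, either $\zeta_v\le f_W$ or $\zeta_v<\zeta_v+\ell(W)$. The latter is impossible.

(iii) Inactive edges have $z_u+\ell_e-z_v\ge-\delta$, which gives the first claim. Edges of $T(z,\delta)$ have $f_e\le g_e(z_u)\le z_v+n\delta$, which gives the second. ∎

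### 3.1. Approximating the greatest feasible vector

**Proposition 3.4** *Let $y$ be $R$-feasible in a system with $k$ edges, and let $K\le2^{\log^{O(1)}m}$. In $O^*(k)$ time we can find $x\le y$ with $[y]\le x\le[y]+R/K$.*

Such a vector $x$ is $(R/K)$-feasible.

*Proof:* Let $z=[y]$.

*Step 1: error $2n^2R$.* Shift the coordinates so that $y=0$. An edge active at 0 only says $z_v\le f_e$, so we replace it by this upper bound. The other edges have $\ell_e\ge-R$. Hence negative cycles use only edges with $\ell_e\le nR$.

Among the latter edges, let $\tau_v$ be the least $\tau$ such that $v$ is reachable from a negative cycle when only floors at most $\tau$ are allowed. Lemma 2.1 computes these numbers. The cycle has an edge active at $z$, so $z_v\le\tau_v+n^2R$. Add these upper bounds, and let $x\ge z$ be the greatest $R$-feasible vector below all the bounds. Since $\ell_e+R\ge0$, Dijkstra's algorithm finds $x$.

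On a tight negative cycle, the node $w$ with the largest $z_w$ has $\tau_w\le z_w$. Lemma 3.3(i) therefore gives $x\le z+n^2R+nR$.

*Step 2: from error $R$ to error $0.96R$.* We now reuse $R$ for the current error bound, and shift so that the current upper bound is 0. Thus $-R\le z\le0$. Clip the lengths to $[-R,R]$ and the floors to $[-R,0]$. This does not affect the feasibility of vectors between $z$ and 0.

Let $P=(10m)^3$, and choose the unit of length so that $R=10\ln P$. By comparing with multiples of $R/P^2$, find rationals
$$\hat\ell_e\in[\exp\ell_e,\ \exp(\ell_e+1/P)],\qquad \hat f_e\in[\exp f_e,\ 2\exp f_e].$$
Let $\Psi(p)=\sum_e(p_v-\hat\ell_ep_u)^+/\hat f_e$. Use Proposition 2.3 to find $p$ that minimizes $\Psi(p)-P^2\sum_vp_v$ over $[P^{-10},1]^V$ within 1.

The vector $p^*=\exp z$ has $\Psi(p^*)\le m$. Comparing $p$ with $p\vee p^*$ gives $p^*\le p+1/P$. Comparing $p$ with $p^*$ gives $\Psi(p)\le P^3$. So every edge satisfies $p_v\le2P^4\exp f_e$ or $(1-1/P)p_v\le\hat\ell_ep_u$.

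Let $q_v$ be a multiple of $R/P^2$ that exceeds $\ln(2\max\{p_v,1/P\})$ by at most $1/P$. Then $q\ge z$. Moreover, $q$ is $(R/P)$-feasible for the raised floors $\max\{f_e+R/2,\,-R/20\}$. Let $z'\ge z$ be the greatest vector below $q$ that is feasible for these floors.

If $z'_v-0.95R>z_v$, then $z'_v>-R/20$, and so $z'_v\le\max\{z'_u+\ell_e,f_e+R/2\}$ on all edges into $v$. Hence $z\vee(z'-0.95R)$ is feasible for the original floors. It is also nonpositive, so $z'\le z+0.95R$. Step 1 approximates $z'$ from above within $2n^2R/P\le R/100$, and we take the minimum of the result and 0.

It suffices to repeat Step 2 $O(\log(nK))$ times. ∎

### 3.2. A local version

The violations of a vector may have many different orders of magnitude. We shall treat these one at a time, so we need a procedure whose cost depends only on the nodes that it lowers substantially. Let $N=10n^2$ and $Q=(2N)^{\lceil\log_2m\rceil+4}$.

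**Proposition 3.5** *Let $F$ be a vector with largest violation $R>0$, and suppose the edges are sorted by violation. We can find $\delta\in[R/Q,R/N]$ and a $\delta$-feasible $z$ with $[F]\le z\le F$ such that*
$$D=\{v: z_v<F_v-3n^2\delta\}$$
*is nonempty. The time is $O^*(\mathrm{vol}\,D)$, and $z$ is given by its differences from $F$.*

*Proof:* We maintain $\delta$ and a $\delta$-feasible vector $y$ with $[F]_{\delta/2}\le y\le F$. Initially $\delta=R$ and $y=F$. A growing set $A$ contains every node whose value has ever been lowered, and the head of every edge whose violation at $F$ exceeds $\delta/2$.

We show how to replace $\delta$ by $31\delta/32$. Let $\beta=\delta/16$. Start from $x=y$ and repeat the following *round*.

- (a) Apply Proposition 3.4 to the edges with an end in $A$, with lengths and floors increased by $8\beta$, and with error $\beta$. This lowers $x$ so that these edges have violation at most $9\beta$.
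- (b) Replace $x$ by $[x]_\delta$. Since $y$ is $\delta$-feasible, Dijkstra's algorithm with keys $x_v-y_v$ does this, and it scans only lowered nodes.

Both steps preserve $x\ge[F]_{\delta/2}$, and a round costs $O^*(\mathrm{vol}\,A)$.

Let $t=[y]_{15\beta}$ and $r=(x-t)^+$. We claim that $r=0$ after $O(\log^2m)$ rounds. In this proof, call an edge tight if $t_v=g_e(t_u)+15\beta$. A tight edge satisfies $r_v\le r_u+\beta$ after (b). If it has an end in $A$, it satisfies $r_v\le(r_u-6\beta)^+$ after (a). If it has no end in $A$, the latter inequality holds already.

*Doubling.* Let $v_0,\dots,v_L$ be a tight walk, and write $r_i$ for $r_{v_i}$. Suppose the values $r^0_i$ at the start of some round satisfy $r^0_i\ge r^0_0-2\beta i$ for all $i$. Consider the statement
$$r_i\le(r^0_0-6\beta i)^+\quad\text{for all } i\le\min\{k,L\}.$$
It holds for $k=1$ after the next step (a). Suppose it holds for some $k\le L$, and $r^0_0>6\beta k$. Then $v_1,\dots,v_k$ have been lowered. After (b), the indices $k<i\le2k$ satisfy $r_i\le r_0^0-5\beta k<r^0_i$, so these nodes have been lowered too. All of them are now in $A$, and the next step (a) proves the statement for $2k$.

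Thus, within $O(\log 2L)$ rounds, either $r_i=0$ for some $i\ge1$, or else $r_0^0>6\beta L$ and $v_1,\dots,v_L\in A$.

*Convergence.* Apply this to a tight cycle, starting at a node of minimum $r$. If the whole cycle enters $A$, step (a) forces $r=0$ on it. So after $O(\log m)$ rounds every tight cycle has a node with $r=0$. By Lemma 3.3(i), we then have $r\le n\beta$.

Now suppose $r\le M$, and let $L=\lceil M/(2\beta)\rceil$. By Lemma 3.3(i), each node $w$ falls into one of two cases.

- It is reached by fewer than $L$ tight edges from a node with $t=y$. Then $r_w\le\beta(L-1)$.
- It ends a tight walk $v_0,\dots,v_L$. Choose $j$ to minimize $r_j+2\beta j$. Then $r_j\le M-2\beta j\le2\beta(L-j)$. If $j=L$, then $r_w=0$. Otherwise, doubling applies to $v_j,\dots,v_L$ and produces a zero beyond $v_j$. Again $r_w\le\beta(L-1)$.

We have $\beta(L-1)<M/2$, and $\beta(L-1)=0$ when $M\le2\beta$. This proves the claim.

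At this point $A$ contains all nodes with $t_v<y_v$. By Lemma 3.3(i), $t$ is determined by the edges with heads in $A$. Approximate it within $\beta/2$ by Proposition 3.4. The result is the new $y$.

*Stopping.* Group these reductions into stages, each of which divides $\delta$ by a factor between $N$ and $2N$. Let $\delta_i,A_i,y^i$ be the values after stage $i$. Stop at the first $i\ge1$ with $\mathrm{vol}\,A_{i+1}\le2\,\mathrm{vol}\,A_i$, and return $\delta_{i+1}$ and $y^{i+1}$. Since $A_1\ne\emptyset$, we have $\delta_{i+1}\ge R/Q$.

Every $v\in A_i$ has $([F]_{\delta_i/2})_v<F_v$. So some edge into $v$ has violation exactly $\delta_i/2$ at $[F]_{\delta_i/2}$. Since $y^{i+1}\le[F]_{\delta_i/2}$, this edge gives
$$y^{i+1}_v<F_v-\delta_i/2+\delta_{i+1}\le F_v-3n^2\delta_{i+1}.$$
Hence $A_i\subseteq D$, and the total cost is $O^*(\mathrm{vol}\,A_{i+1})=O^*(\mathrm{vol}\,D)$. ∎

### 3.3. Splitting a system

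Suppose the special edges meet all negative cycles, so that the other edges have a potential. A *piece* is a pair $(H,U)$, where $H$ is a strongly connected subgraph, $U\subseteq E(H)$, and $H$ has a feasible vector at which all active edges lie in $U$.

If $U=\emptyset$, then $H$ has no negative cycle. Edges that are inactive at some feasible vector may be removed from $U$, because we can take the maximum of the two vectors. To *output* a subgraph means to output its strong components as pieces, with $U$ restricted to them.

We shall split a piece into pieces with smaller sets $U$. The idea is to guess that a random edge of $U$ and the edges close to it are nearly active. We cut off the parts of the graph where the resulting vector is far from feasible, and verify the guess afterward.

For $e,e'\in U$, let $\Delta(e,e')\in[0,\infty]$ be the minimum of $g_{e'}(g_W(f_e))-f_{e'}$ over walks $W$ from the head of $e$ to the tail of $e'$ with at most $h$ special edges. Let $\bar\Delta(e,e')=\max\{\Delta(e,e'),\Delta(e',e)\}$.

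Minima of $g_W$ over such walks, from any set of starting values, take $h+1$ runs of Dijkstra's algorithm with the potential above. The same holds for the largest starting values that achieve a given bound at the end. In this backward search, a bound $s$ at $v$ gives the bound $s-\ell_e$ at $u$, provided $s\ge f_e$.

**Algorithm 3.6** [Split a piece $(H,U)$ with $U\neq\emptyset$]

i. Choose $e_0,e_1\in U$ independently and uniformly. Let $\theta=\bar\Delta(e_0,e_1)$ and $U_1=\{e\in U:\bar\Delta(e_0,e)\le\theta\}$.
   - If $\theta=0$, declare $U_1$ safe, output $H-U_1$, and stop.
   - If $\theta=\infty$, apply Lemma 2.2(ii) to $H$, output the rest, and stop.

ii. Let $F_v$ be the minimum of $g_W(f_e)$ over $e\in U_1$ and walks $W$ from the head of $e$ to $v$ with at most $h$ special edges. If there is no such walk, use the path to $v$ in a fixed spanning tree rooted at the head of $e_1$.

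iii. Let $H_0=H$. While the largest violation $R_j$ of $F$ in $H_j$ exceeds $3Q\theta$, perform *cut $j$*:
   - Obtain $\delta_j,z^j,D_j$ from Proposition 3.5, and let $T_j=T(z^j+\delta_j,2\delta_j)$.
   - As long as a node of $D_j$ remains, grow an in-ball of $T_j$ around it, delete the edges of $T_j$ that enter the ball, and remove the nodes of the ball.
   - Let $H_{j+1}$ be the subgraph of $H$ induced by the remaining nodes.

   Let $H_k$ be the last graph, and put $\delta_k=3\theta$.

iv. *Test $j$* computes a vector $x$ that approximates $[F+\delta_j]$ in $H_j$ from above within $\eta=\delta_j/N$. Call an edge *low* if $x_u+\ell_e\le f_e+\eta$. The test passes if $H_j$ has a low edge in $U_1$. By convention, test $-1$ passes and test $k+1$ fails. By binary search, find $j$ such that test $j-1$ passes and test $j$ fails.

v. Keep only the cuts $i<j$. For each of them, output the subgraphs of $T_i$ induced by its balls, and declare safe the edges of $H_i$ that are active at $z^i+\delta_i$.

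vi. If $j\le k$, remove $U_1$ from $U$ and output $H_j$. Otherwise, take $x$ and $\eta$ from test $k$. Declare safe the edges of $H_k$ that are active at $x$, and keep only the low edges in $U\cap E(H_k)$. Apply Lemma 2.2(ii) to $T(x,\eta)$ and output the rest.

**Correctness.** Call the special edges deleted through Lemma 2.2, other than those of discarded cuts, *promoted*.

**Proposition 3.7** *For a piece with $k'$ edges, $s$ of them special, Algorithm 3.6 takes $O^*(k')$ time and promotes $O(\kappa s\log m)$ edges. The edges declared safe are safe, and the outputs are node-disjoint pieces. Every negative cycle of $H$ that avoids the declared and the promoted edges lies in an output piece. With probability at least $5/16$, every output piece $(H',U')$ has $|U'|\le\frac34|U|$.*

*Proof:* If $\theta=0$, every $e\in U_1$ lies on a closed walk through $e_0$ that maps $f_e$ to $f_e$. So $e$ is safe by Lemma 3.3(ii). If $\theta=\infty$, only the size bound needs proof, and it is given at the end. Assume now that $0<\theta<\infty$.

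*The scales decrease.* Cut $j$ removes all of $D_j$, so $R_{j+1}\le(3n^2+1)\delta_j$. Hence $\delta_0\ge\delta_1\ge\dots\ge\delta_k=3\theta$.

*If test $j\ge0$ passes, then $\zeta\le F+\delta_j$ on all of $H$.* Let $e\in U_1$ be low, with head $v$. Put $\tau=f_e+\eta$, and let $z=[F+\delta_j]$ in $H_j$. Then $z_v\le\tau$.

For any node $w$ of $H$, walk from $v$ through $e_0$, then through the edge of $U_1$ that defines $F_w$, and then to $w$. This nonempty walk $W_w$ satisfies
$$g_{W_w}(\tau)\le F_w+2\theta+\eta\le F_w+\delta_j.\tag{3}$$
Apply Lemma 3.3(i) to $v$. Suppose $v$ is reached from a node with $z_w=F_w+\delta_j$. Then $W_w$ followed by the tight path is a closed walk that maps $\tau$ to at most $\tau$. So $\zeta_v\le\tau$ by Lemma 3.3(ii). Suppose instead that $v$ is reached from a tight cycle. The same lemma gives $\zeta\le z$ on the cycle, and again $\zeta_v\le z_v\le\tau$. In both cases (3) proves the claim.

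*Safety and cycles.* For a kept cut $i$, it follows that $\zeta-\delta_i\le F$. This vector is feasible, so $\zeta\le z^i+\delta_i$. Hence the edges declared in step v are safe. The vector $z^i+\delta_i$ is $2\delta_i$-feasible. By Lemma 3.3(iii), a negative cycle of $H_i$ that avoids the declared edges lies in $T_i$. If it also avoids the promoted edges, it lies inside the first ball that it meets, or in $H_{i+1}$.

If $j\le k$, the failed test shows that the edges of $U_1$ in $H_j$ are inactive at a feasible vector. So the outputs of step vi are pieces. If $j=k+1$, then $\zeta\le x$, and the edges that are not low are inactive at the feasible vector $[F+\delta_k]$. Lemma 3.3(iii) applies as before.

*Time.* The cost of a cut is charged to the volume that it removes. Each of the $O(\log m)$ tests is an application of Proposition 3.4 with $K=O(QN)$. The edges in step v can be listed at the end: an edge whose tail has the value $F_u$ in a cut is compared with the last kept cut that contains it, and the others are recorded during the cuts. The number of promoted edges is bounded by Lemma 2.2.

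*Sizes.* Suppose a ball around $w\in D_i$ contains an edge $e\in U_1\cap T_i$. Its head reaches $w$ in $T_i$ with at most $h$ special edges. Lemma 3.3(iii) then gives $F_w\le z^i_w+\delta_i+2n^2\delta_i$, contrary to $w\in D_i$. Therefore every piece that does not come from Lemma 2.2(ii) has $U'\subseteq U\setminus U_1$.

In a piece that comes from Lemma 2.2(ii), all pairs in $U'$ have $\bar\Delta<\theta$. This is clear for $\theta=\infty$. In step vi, the edges of $U'$ are low, so Lemma 3.3(iii) gives $\Delta\le(n^2+1)\eta<\theta$.

The probability that $|U_1|<|U|/4$ is at most $1/4$. The probability that more than $\frac9{16}|U|^2$ ordered pairs have $\bar\Delta<\theta$ is at most $7/16$. If neither event occurs, all pieces have $|U'|\le\frac34|U|$. ∎

*Proof of Theorem 3.2:* We maintain a set $Z$ of safe edges, and a set $S$ of special edges that meets all negative cycles of $G-Z$. Initially $Z=\emptyset$ and $S=E$.

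A phase starts from the strong components of $G-Z$, with all edges in $U$. It splits pieces until all sets $U$ are empty, and it repeats any attempt that misses the size bound. The recursion has depth $O(\log m)$. So the phase takes $O^*(m)$ time and promotes $O(\kappa|S|\log^2m)\le|S|/2$ edges.

Add the declared edges to $Z$, and let the promoted edges form the new $S$. By Proposition 3.7 the invariant is preserved. After $O(\log m)$ phases, $S$ is empty. ∎

## 4. The generalized transshipment problem

In this section the capacities are finite, and every node is reachable from a generating cycle. Let $w_e=1/c_e$. A *labeling* is a vector $y\ge0$ with
$$a_ey_v\le y_u+w_e\qquad(e\in E).$$
Labelings are bounded and closed under maxima, so there is a greatest one, $y^*>0$. By linear programming duality, for every $d\ge0$,
$$\min\{w^Tx:\nabla x\ge d,\ x\ge0\}=d^Ty^*.\tag{4}$$

**Theorem 4.1** *A labeling $y\ge y^*/m^{O(1)}$ can be found in $O^*(m)$ time.*

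Theorem 3.2 will dispose of the cycles whose gain is noticeably above 1. We first treat cycles whose gain may be arbitrarily close to 1.

### 4.1. Cycles of small gain

For a graph with real lengths, let $\lambda^*$ be the least $\lambda\ge0$ such that adding $\lambda$ to every length leaves no negative cycle.

**Proposition 4.2** *For a graph with $k$ edges, an integer combination $\lambda$ of the lengths with $\lambda^*\le\lambda\le m^{O(1)}\lambda^*$ can be found in $O^*(k)$ time.*

*Proof:* Let $N'=4n(n+h)$. We again maintain a set of special edges that meets all negative cycles. Each phase halves this set and adds at most $2N'\lambda^*$ to all lengths. The output is the total amount added.

Let $H$ be a subgraph that has a negative cycle. For a node $s$, let $p_v$ and $q_v$ be the distances in $H$ from and to $s$, over walks with at most $h$ special edges. Put
$$\sigma_v=p_v+q_v,\qquad\sigma_e=p_u+\ell_e+q_v.$$
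The *candidates* of $s$ are $\max_e|\ell_e|$ and the finite values $|\sigma|/N'$. Let $\lambda(s)$ be the least candidate that is at least $\lambda^*(H)$. It is found by binary search.

Choose a random node $s$, let $\lambda=\lambda(s)$, and find a potential $\pi$ for $\ell+\lambda$. All negative cycles lie in the subgraph $T$ of edges with $\ell_e+\pi_u-\pi_v\le n\lambda$. Apply Lemma 2.2(ii) to $T$.

Suppose some resulting component $X$ has more than $3/4$ of the nodes of $H$. Then choose a second random node $s'$, and start over unless $s'\in X$ and $\lambda(s')\ge\lambda$. With probability at least $1/2$, at least half of the nodes satisfy the latter inequality. So an attempt succeeds with probability at least $1/8$.

Consider the values $\sigma$ of $s'$ on the nodes and edges of $X$. The paths provided by Lemma 2.2(ii) show that they are less than $N'\lambda$. They exceed $-N'\lambda$, because the walks defining $p$ and $q$ need at most $n(h+1)$ edges. The corresponding candidates are thus smaller than $\lambda(s')$, and hence smaller than $\lambda^*(H)$.

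So the largest $|\sigma|$ in $X$, say $\bar\sigma$, is at most $N'\lambda^*$. A cycle $C$ in $X$ has length $\sum_{e\in C}\sigma_e-\sum_{v\in C}\sigma_v\ge-2\bar\sigma|C|$. We record $2\bar\sigma$ and are finished with $X$.

Recur on all other components that have negative cycles. The depth is $O(\log m)$, so at most half of the special edges are deleted. At the end of the phase, add the largest recorded value to all lengths. Every remaining negative cycle contains a deleted edge, and these edges become the new special set. ∎

Let $\mu=1/(2n^2)$. Call a subnetwork *flat* if its multipliers lie in $[(1+\mu)^{-n},1+\mu]$. Its paths and cycles then have gains in $[1/2,2]$. For $\rho\ge0$, let
$$\ell_e(\rho)=\ln\big((1+\rho w_e)/a_e\big).$$
Let $\rho^*$ be the least $\rho\ge0$ for which these lengths have no negative cycle.

**Proposition 4.3** *For a flat network with $k$ edges, a number between $\rho^*$ and $m^{O(1)}\rho^*$ can be found in $O^*(k)$ time.*

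*Proof:* We search in random order, in the spirit of Chan [4]. For a value $\omega$ among the weights $w_e$, let $\lambda_\omega$ be the number $\lambda^*$ for the lengths $\ell(0)$ on the edges with $w_e\le\omega$. Let $\phi(\omega)=(\exp\lambda_\omega-1)/\omega$. Since $\lambda_\omega\le\ln(1+\mu)$, Proposition 4.2 gives an estimate $\tilde\phi(\omega)$ between $\phi(\omega)$ and $m^{O(1)}\phi(\omega)$.

For a set $J$ of weights, round every weight up to a member of $J$, and drop the edges for which this is impossible. Let $\rho^J$ be the resulting threshold. It increases with $J$, and it equals $\rho^*$ for the full set. Looking at the heaviest edge of a cycle gives
$$\max_J\phi\le\rho^J\le2n\max_J\phi.$$

Start with $\rho=0$. If $\rho^*\le2n\rho$, return $2n\rho$. Otherwise, order the weights randomly, and find by binary search the first prefix $J$ with $\rho^J>2n\rho$. Replace $\rho$ by $\max\{2n\rho,\tilde\phi(\omega)\}$, where $\omega$ is the last member of $J$, and repeat. We always have $\rho\le m^{O(1)}\rho^*$.

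Let $\omega_0$ be the first weight in the order with $\phi(\omega_0)>\rho$. Either $\phi(\omega_0)\le2n\rho$, or $\omega=\omega_0$. In both cases the new $\rho$ is at least $\phi(\omega_0)$. Since $\omega_0$ is uniform among the weights with $\phi>\rho$, the expected number of iterations is $O(\log m)$. ∎

### 4.2. Computing a labeling

*Proof of Theorem 4.1:* Consider the energy system with
$$\ell_e=\ln\frac{1+\mu}{a_e},\qquad f_e=\ln\frac{(1+1/\mu)w_e}{a_e}.$$
The vector $\ln y^*$ is strictly feasible, as the cases $w_e<\mu y^*_u$ and $w_e\ge\mu y^*_u$ show. Let $Z$ be the set given by Theorem 3.2. Then
$$y^*_v\le(1+1/\mu)\,w_e/a_e\qquad(e\in Z).\tag{5}$$

Let $\ln\pi$ be a potential for $G-Z$. Change units by replacing $a_e$, $w_e$, $y_v$ with $a_e\pi_v/\pi_u$, $w_e/\pi_u$, $y_v/\pi_v$. Now $a_e\le1+\mu$ outside $Z$. So all generating cycles of $G-Z$ lie in the flat network $H$ formed by its edges with $a_e\ge(1+\mu)^{-n}$.

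Suppose a cycle $C$ of $H$, with gain $\gamma$, is negative for $\ell(\rho)$, where $\rho>0$. Then $\rho\,w(C)<\gamma-1$. Combining the constraints along $C$ gives $(\gamma-1)y^*_v\le2w(C)$, so $y_v^*\le2/\rho$ on $C$. It follows that
$$y^*_v\le8n/\rho\quad\text{if $v$ is reachable from $C$ by edges of $H$ with }w_e\le1/\rho.\tag{6}$$

Let $\omega_1<\dots<\omega_k$ be the weights in $H$, and let $\omega_0=0$ and $\omega_{k+1}=\infty$. Apply Lemma 2.1, where index $j$ has the edges with $w_e\le\omega_j$ and the lengths $\ell(1/\omega_j)$. Let $H_j$ consist of the nodes with $j(v)=j$ and the edges between them with $w_e\le\omega_{j-1}$.

For every strong component $X$ of $H_j$, let $\rho_X$ be the estimate from Proposition 4.3. The choice of $j$ implies $\rho^*(X)\le1/\omega_{j-1}$. Put $\rho_v=\max\{1/\omega_j,\rho_X\}$ for $v\in X$, and $\rho_v=0$ if $j(v)=\infty$. By (6), $y^*_v\le m^{O(1)}/\rho_v$.

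We claim that $G-Z$ has no negative cycle for the lengths $\ell_e(\rho_u)$. Such a cycle would lie in $H$, and its edges would have $\rho_uw_e<1$. Hence $w_e\le\omega_{j(u)-1}$, and $j(v)\le j(u)$. The index would thus be constant on the cycle. The cycle would then lie in one component $X$, contrary to $\rho_X\ge\rho^*(X)$.

Let $\xi_v$ be the minimum of $1/\rho_v$ and the numbers $w_e/a_e$ for edges $e\in Z$ into $v$. By (5), $\xi\ge y^*/K$ for some $K=m^{O(1)}$. Let $y$ be the greatest labeling below $\xi$. Since $y^*/K$ is a labeling, $y\ge y^*/K$.

The constraints of $Z$ hold for all nonnegative vectors below $\xi$. Let $\ln\varphi$ be a potential for the lengths $\ell_e(\rho_u)$ on $G-Z$. For $y_u\le\xi_u$ we have $(y_u+w_e)/(a_e\varphi_v)\ge y_u/\varphi_u$. So Dijkstra's algorithm with keys $y_v/\varphi_v$, started at $\xi$, computes $y$. No value stays infinite, because every generating cycle contains a node with finite $\xi_v$. ∎

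## 5. Generalized circulation

Table 1 compares Theorem 1.1 with earlier bounds. Here $B$ bounds the integers in a rational input, and $W$ bounds the magnitudes and ratios of the data. Logarithmic factors in $m$ are omitted.

| Source | Operations | Remarks |
|---|---|---|
| Cohen and Megiddo [6] | $(mn^3+m^2n)\log\epsilon^{-1}$ | randomized |
| [6] with Karczmarz [12] | $(m^2n+m^{7/4}n^{3/2})\log\epsilon^{-1}$ | randomized |
| Radzik [15] | $m^2n\log\epsilon^{-1}$ | one demand node |
| Radzik [16]; Tardos and Wayne [18] | $(m^2+mn\log\log B)\log\epsilon^{-1}$ | one demand node |
| Olver and Végh [13] | $m^3$ | one demand node, exact |
| Jiang et al. [11] | $(m+n^{1.5})\log^{O(1)}(W/\delta)$ | randomized; additive error $\delta$ in value and conservation |
| Theorem 1.1 | $m^{1+o(1)}\log\epsilon^{-1}$ | randomized |

Table 1: Bounds for capacitated generalized flow

### 5.1. Obtaining a constant fraction

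We keep the assumptions of Section 4 and suppose $b\ne0$. Let $y\ge y^*/K$ be the labeling of Theorem 4.1. Change units by replacing $a_e,c_e,b_v$ with $a_ey_v/y_u$, $c_ey_u$, $b_vy_v$. Write $\chi_e=a_e-1$. Then $c_e\chi_e\le1$ and $y^*\le K$.

A flow $x\le c$ with $\nabla x\ge0$ has $\sum_v\nabla_vx=\chi^Tx\in[0,m]$, and hence $\sum_e|\chi_e|x_e\le2m$. A flow of cost $w^Tx\le1$ respects the capacities. So (4) gives
$$1/K\le t^*\sum_vb_v\le m,$$
which is the estimate used in [6]. It also gives a flow within the capacities with excess at least $1/(nK)$ at every node. Let $\hat x$ be the average of this flow and an optimal one. With $\sigma=1/(36nK)$,
$$\nabla\hat x/6\ge t^*b/12+3\sigma .$$
Lower the capacities so that $c_e|\chi_e|\le2m$. The flow $\hat x$ still respects them.

The capacities can still be enormous. A large flow around a cycle of gain barely above 1 may produce an essential part of the excess. We account for such flows by an *ordinary* circulation, that is, one that is conserved when the multipliers are ignored.

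Let $L$ be a sufficiently large polynomial in $m$ and $1/\sigma$. Let $\theta_1$ be the least capacity that is at least $L$, and let $\theta_{j+1}$ be the least capacity that is at least $L\theta_j$. Let $G_j$ consist of the edges with $c_e\ge\theta_j$; after the last threshold it has no edges. Below, components are strong components.

**Proposition 5.1** *In $O^*(m)$ time we can find an ordinary circulation $z\le c/2$ in $G_1$ with the following property. On every component of $G_1$, and for every ordinary circulation $z^*\le c$ in $G_1$, we have $\chi^Tz\ge\chi^Tz^*/6-\sigma/2$.*

*Proof:* We treat each component separately. The *level* of an edge is the largest $j$ for which it lies on a cycle of $G_j$. The levels and the hierarchy of components can be found in $O(m\log m)$ time [19]. An edge of level $j$ has $c_e\ge\theta_j$ and $|\chi_e|\le2m/\theta_j$.

For each $j$, take the edges of levels $j$ and $j+1$ with capacities $\min\{c_e,mL\theta_j\}$, and contract the components of $G_{j+2}$. In units of $\theta_j$ the data are polynomially bounded. Find a circulation $z^j$ in this graph that maximizes $\chi^Tz^j$ within $1/L$. These graphs have $O(m)$ edges in total.

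Decompose $z^*$ into cycles. Those that lie in $G_j$ but not in $G_{j+1}$ carry at most $mL\theta_j$ units in total. They project to a feasible circulation in the $j$th graph. The projection changes their value by at most $mL\theta_j\cdot n\cdot2m/\theta_{j+2}\le2m^3/L$. Hence $z'=\sum_jz^j$ satisfies $z'\le2c$ and $\chi^Tz'\ge\chi^Tz^*-O(m^4/L)$.

We restore conservation for $i=1,2,\dots$ in turn. Before step $i$, each component of $G_i$ has zero net inflow. The edges of level $i$ strongly connect the components of $G_{i+1}$ inside it. Balance these components along an in-tree and an out-tree of such edges. Their net inflows are read from a tree of partial sums, with the nodes ordered so that all components are intervals.

The imbalances at step $i$ are caused only by the flows $z^j$ with $j\le i-2$ and by earlier corrections. Let $I_i$ be the sum of these flows over all edges. Step $i$ adds at most $2I_i$ to an edge, so
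$$I_{i+1}\le(2m+1)I_i+m^2L\theta_{i-1}.$$
By induction, $I_i\le2m^2\theta_i/L$. Thus the correction on an edge is at most its capacity, and it changes the value by $O(m^3/L)$. Divide the corrected circulation by 6. ∎

**Algorithm 5.2** [Find $0\le x\le c$ and $t'\ge t^*/24$ with $\nabla x\ge t'b$]

i. Compute the labeling, change the units, and find the circulation $z$ of Proposition 5.1.

ii. For $t=2^{-i}m/\sum_vb_v$, with $i=0,\dots,\lceil\log_2(mK)\rceil$, apply Proposition 2.3. Use the capacities $c'_e=\min\{c_e/2,L^2\}$, the vector $d=tb/12+\sigma-\nabla z$, the accuracy $\eta=\sigma/8$, and a large polynomial $Y$. Let $x^t$ be the resulting flow.

iii. Take the largest $t$ with $\nabla(x^t+z)\ge tb/12$. Return $x^t+z$ and $t'=t/12$.

**Correctness.** The numbers $c'_e$, $c'_ea_e\le c'_e+1$ and $|d_v|$ are polynomially bounded, so the time is $O^*(m)$. One of the values $t$ lies in $[t^*/2,t^*]$. It therefore suffices to prove the following.

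**Proposition 5.3** *If $t\le t^*$, then $\nabla(x^t+z)\ge tb/12$.*

*Proof:* Regard $\hat x$ as an ordinary flow. Its imbalances are $\nabla_v\hat x-\sum_{\mathrm{in}(v)}\chi_e\hat x_e$, and their absolute values sum to at most $3m$. Decompose it into paths and cycles. Let $z^*$ be the sum of the cycles that lie in $G_1$. Every other cycle contains an edge of capacity below $L$, so $\hat x-z^*\le3mL$.

Let $r=\nabla z-\nabla z^*/6$. Then $\|r\|_1\le3m^2$, and the sum of $r$ over each component of $G_1$ is at least $-\sigma/2$. In each component, move all of $r$ to one node by an acyclic ordinary flow. Together these flows form a flow $f\le3m^2$ in $G_1$. Since $|\chi_e|\le2m/L$ there, we have $r+\nabla f\ge-\sigma$.

The flow $x'=(\hat x-z^*)/6+f$ satisfies $x'\le c'$ and
$$\nabla x'=\nabla\hat x/6-\nabla z+r+\nabla f\ge d+\sigma .$$
Hence $\Phi(p)\ge\sigma\sum_vp_v$ for all $p\ge0$. The vector $p$ of Proposition 2.3 has $\Phi(p)\le\Phi(\mathbf 1)+\eta$, which is bounded by a polynomial independent of $Y$. So $p\le Y/2$ if $Y$ is large enough. Then $\nabla x^t\ge d-\sigma$ at all nodes. ∎

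### 5.2. The circulation algorithm

Unwanted excess is removed by a standard cancellation procedure; compare [9].

**Lemma 5.4** *If $\nabla x\ge d\ge0$, then a flow $0\le x'\le x$ with $\nabla x'=d$ can be found in $O(m\log m)$ time.*

*Proof:* Maintain a forest of edges with positive flow, directed away from the roots. Take a node $v$ with $\nabla_vx>d_v$, and let $s$ be its root. Since $\nabla x\ge0$, some edge with positive flow enters $s$. If it comes from another tree, link the two trees. Otherwise it closes a cycle.

If this cycle is not generating, reduce the flow around it until an edge becomes empty, keeping the excess unchanged at all nodes but $s$. The excess at $s$ does not decrease. If the cycle is generating, reduce the flow on it and on the tree path from it to $v$, so that only the excess at $v$ changes. Stop when an edge becomes empty or $\nabla_vx=d_v$. Empty edges leave the forest.

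An edge is linked at most once and emptied at most once. A new surplus arises only when an edge is emptied. So there are $O(m)$ steps, each involving $O(1)$ tree paths. Each step takes $O(\log m)$ amortized time with dynamic trees [17] that store the gains of path segments, as in [9]. ∎

*Proof of Theorem 1.1:* By Lemma 5.4, relaxing $\nabla x=tb$ to $\nabla x\ge tb$ does not change $t^*$.

We first eliminate infinite capacities. In the subgraph of infinite edges, let $X$ be the set of nodes reachable from generating cycles. Any demands in $X$ can be met in linear time along a forest grown from these cycles. If $b$ vanishes outside $X$, then $t^*=\infty$. Otherwise delete $X$, and replace each edge from $X$ to a node $v\notin X$ by a loop at $v$ with multiplier 2 and capacity $a_ec_e$.

The remaining cycles of infinite edges are not generating. The flow on them can be canceled without decreasing any excess. So some optimal flow is acyclic on the infinite edges. We may therefore give these edges the capacity $\max\{1,\max_ea_e\}^n\sum_{c_e<\infty}c_e$.

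Now maintain a flow with $\nabla x=tb$, starting from zero. Its residual network has at most $2m$ edges of positive capacity, and its optimal value is $t^*-t$. Let $I$ be the set of its nodes that are not reachable from a generating cycle.

No edge enters $I$, and there is a vector $\varphi>0$ with $a_e\varphi_v\le\varphi_u$ inside $I$. Summing $\varphi_v\nabla_v$ over $I$ shows that a flow with nonnegative excesses has no excess in $I$ and sends nothing out of $I$. So if $I$ contains a positive demand, the current flow is optimal.

Otherwise delete $I$, apply Algorithm 5.2 and Lemma 5.4, and add the result to $x$. This takes $O^*(m)$ time and multiplies $t^*-t$ by at most $23/24$. After $O(\log\epsilon^{-1})$ iterations the flow is $(1-\epsilon)$-optimal. ∎

## 6. Concluding remarks

Theorem 1.1 includes the generalized maximum flow problem, since a supply can be modeled by a generating loop. For fixed $\epsilon$ the bound is optimal up to the factor $m^{o(1)}$. This factor comes only from the two results quoted in Section 2.1. All other overheads are polylogarithmic.

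The theorem counts arithmetic operations. Fractional logarithms are compared by raising numbers to powers that may be quasi-polynomial in $m$. We therefore do not claim the polynomial space bound required for strong polynomiality in the Turing model.

The algorithm is randomized, and it does not in general produce an exactly optimal flow. It also relies on the existence of a greatest labeling, so it does not cover the bidirected networks considered in [6].
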